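# The Small Phase Condition is Necessary for Stability under Arbitrary Wiring

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we prove a converse of the small phase theorem in which the systems are fixed and only their wiring varies. Consider a multi-terminal device whose admittance is analytic in the open right half plane and sectorial at one point of it. We show that no circuit wired from identical copies of the device, without transformers or other elements, has a natural frequency in that half plane if and only if the admittance is sectorial throughout it. When the copies must share a common ground, this condition remains necessary for symmetric devices but not for asymmetric ones. The exact condition is then sectoriality in the $\ell_p$ sense for some frequency dependent $p$, and it is NP-hard to check. The key is a matrix theorem: the normalized eigenvalues of the networks built from a matrix are dense in its numerical range, and those of the grounded networks are dense in the intersection of its convex $\ell_p$ numerical ranges.

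*Key words:* Small phase theorem; Network stability; Symmetric systems; Numerical range; Transformerless networks.

## 1 Introduction

The phases of a matrix are read off from its numerical range [2]. They lead to a small phase theorem for multi-input multi-output linear time-invariant systems [3]. Phase bounds are preserved by Kirchhoff interconnection, so one test on the components certifies networks of every size and topology. Tests of this kind are now used in power systems [4, 5], which makes it important to know how conservative they are.

Yang, Chen and Qiu [1] established the necessity of the small phase condition for a symmetric system facing all symmetric phase bounded uncertainties. They reduced the asymmetric case to an interpolation problem. Ringh et al. [6] showed that, for two fixed matrices, the condition is necessary if both may undergo arbitrary complex congruences. Real constant perturbations are in general not enough, even for symmetric matrices [7]. The converse passivity theorems [8, 9] and the classical bounds on natural frequencies of active devices [10] allow an arbitrary passive environment.

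In all these converses, something is tuned to the given system. In circuit terms, the destabilizing uncertainty in [1] is a specially designed one-port behind a bank of ideal transformers, whose turns ratios come from a real sectorial decomposition. An actual network contains only the devices at hand and wires. If two given systems violate the small phase condition, can an unstable network be built from these two systems alone?

In this paper, we answer this question. For a device whose admittance is analytic in the open right half plane and sectorial at one point of it, we prove the following.

1. If the terminals may be wired freely, sectoriality throughout the half plane is necessary and sufficient for all networks to have no natural frequency there. Symmetry is not needed.
2. If the reference terminals of all copies are tied to a common ground, the same holds for symmetric devices.
3. For asymmetric devices with a common ground, necessity fails. The exact condition is sectoriality in the $\ell_p$ sense, for some $p\in[1,\infty]$ depending on the frequency. The exponent $p=2$ gives the usual phases, while $p=1$ and $p=\infty$ give diagonal dominance as in the Nyquist array method [18]. No interval of exponents can be left out, and the condition is NP-hard to check.

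For a stable, stably invertible $G$ and a stable $H$, both frequency-wise sectorial and accretive at $s=0$, we deduce that the small phase condition is equivalent to stability of all networks with a common margin on the pole locations. We also show that, at a fixed frequency, any class of devices that can be wired and scaled freely without producing a singular network satisfies a non-strict phase condition.

The easy half of our matrix theorem is of the same type as the element-by-element eigenvalue bounds of finite element analysis [12]. The new half is that the bounds are attained in the limit. Milton and Seppecher [11] realize symmetric passive matrices at one frequency without transformers, but they may choose resistors, inductors and capacitors freely. Our construction rests instead on a positivity principle for Laurent polynomials, in the spirit of [15]. It uses many copies and wires their terminals individually. It therefore does not address the single loop interpolation problem of [1].

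The paper is arranged as follows. Section 2 relates numerical ranges to eigenvalues of networks. Section 3 proves the necessary and sufficient stability conditions. Section 4 discusses grounded networks of asymmetric systems, and Section 5 concludes.

We write $(\cdot)^T$ and $(\cdot)^H$ for the transpose and conjugate transpose, and $\|\cdot\|_p$ for the $\ell_p$ norm on $\mathbb C^m$ and its induced norm. The convex hull, interior and relative interior are denoted by $\operatorname{conv}$, $\operatorname{Int}$ and $\operatorname{ri}$. The unit vectors are $e_1,e_2,\dots$, and $\mathbf 1$ is the vector of ones. The set of stable proper real rational $m\times m$ matrices is $\mathcal{RH}_\infty^{m\times m}$.

## 2 Matrix Phases and Eigenvalues of Networks

### 2.1 Phases of Matrices

The numerical range of $C=[c_{ab}]\in\mathbb C^{m\times m}$ is the compact convex set $W(C)=\{x^HCx:\|x\|_2=1\}$. The matrix is *sectorial* if $0\notin W(C)$. The angles of the two supporting rays of $W(C)$ are then its largest and smallest phases $\overline\phi(C)$ and $\underline\phi(C)$.

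We need the same notions for the other $\ell_p$ norms. For $1<p<\infty$, let $f_p(x)$ be the vector with entries $|x_a|^{p-2}x_a$, read as $0$ when $x_a=0$. Put

$$W_p(C)=\operatorname{conv}\{f_p(x)^HCx:\|x\|_p=1\},$$

so that $W_2=W$. Let $W_\infty(C)$ be the convex hull of the Gershgorin discs $|z-c_{aa}|\le\sum_{b\ne a}|c_{ab}|$, and let $W_1(C)=W_\infty(C^T)$. We call $C$ *$p$-sectorial* if $0\notin W_p(C)$, and we call the angles of the supporting rays its extreme *$p$-phases*.

Each $W_p(C)$ is compact and contains the diagonal entries of $C$. Moreover,

$$W_p(\lambda C+\nu I)=\lambda W_p(C)+\nu,\qquad W_p(\operatorname{diag}\{A,B\})=\operatorname{conv}\big(W_p(A)\cup W_p(B)\big).$$

Let $\mu_p(A)=\max\operatorname{Re}W_p(A)$. Then $\gamma\mapsto\mu_p(e^{j\gamma}C)$ is the support function of $W_p(C)$. It is positive for all $\gamma$ exactly when $0\in\operatorname{Int}W_p(C)$. It is classical [13, 14] that, for $1\le p\le\infty$,

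$$\mu_p(A)=\lim_{h\downarrow0}\frac{\|I+hA\|_p-1}{h}=\sup_{t>0}\frac{\log\|e^{tA}\|_p}{t}.\tag{1}$$

Finally, define the compact convex set

$$W_*(C)=\bigcap_{1\le p\le\infty}W_p(C).\tag{2}$$

Thus $0\notin W_*(C)$ means that $C$ is $p$-sectorial for some $p$.

**Lemma 1.** *The following statements hold.*

(i) *For each $p$, the set $W_p(C)$ is continuous in $C$ in the Hausdorff metric.*

(ii) *$\mu_p(A)$ is a convex function of $1/p\in[0,1]$.*

(iii) *The exponents $1$ and $\infty$ may be omitted in (2).*

(iv) *If $C=C^T$, then $W_*(C)=W(C)$.*

**Proof.** By (1), $|\mu_p(A)-\mu_p(B)|\le\|A-B\|_p$, which gives (i). By the Riesz–Thorin theorem, $\|I+hA\|_p$ is log-convex, hence convex, in $1/p$. This gives (ii).

If $z\notin W_\infty(C)$, then $\mu_\infty(e^{j\gamma}(C-zI))<0$ for some $\gamma$. By (ii), the same inequality holds for large finite $p$. The exponent $1$ is treated likewise, so (iii) holds.

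If $A=A^T$ and $1/p+1/p'=1$, then $\mu_p(A)=\mu_{p'}(A)$ by duality, and (ii) gives $\mu_2(A)\le\mu_p(A)$. Taking $A=e^{j\gamma}C$ yields $W(C)\subset W_p(C)$, which proves (iv). ∎

### 2.2 Eigenvalues of Networks

Regard $C$ as the admittance of a device with terminals $0,1,\dots,m$. It maps the voltages of terminals $1,\dots,m$, measured from the reference terminal $0$, to the currents entering them.

Take nodes $0,1,\dots,n$, where $n\ge1$ and node $0$ is the ground. A *placement* of a copy of the device is any map $\sigma$ from terminals to nodes. Its matrix $E\in\mathbb R^{m\times n}$ has $a$th row $(e_{\sigma(a)}-e_{\sigma(0)})^T$, with $e_0=0$. Finitely many placements with weights $w_k>0$ have the nodal admittance matrix

$$N(C)=\sum_k w_kE_k^TCE_k.$$

We call $N$ a *weighted network* if every node is connected to the ground through the copies, that is, if $N(I)$ is positive definite. It is *grounded* if every copy has its reference terminal at node $0$.

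A *network* is a weighted network with all $w_k=1$. It consists of identical devices and wires only. Since placements may be repeated, a weighted network with rational weights is a positive multiple of a network.

The *eigenvalues* of $N$ at $C$ are those of $N(I)^{-1}N(C)$, or equivalently the roots of $\det N(C-zI)$. Let $\Sigma(C)$ be the set of eigenvalues of all weighted networks, and $\Sigma_g(C)$ that of the grounded ones.

**Theorem 1.** *For every $C\in\mathbb C^{m\times m}$,*

$$\operatorname{ri}W(C)\subset\Sigma(C)\subset W(C),\qquad \operatorname{ri}W_*(C)\subset\Sigma_g(C)\subset W_*(C).$$

*The eigenvalues of networks are dense in $W(C)$, and those of grounded networks are dense in $W_*(C)$. If $C$ is symmetric, the latter are dense in $W(C)$.*

The proof requires three lemmas.

**Lemma 2.** *The set $\Sigma_g(C)$ contains $\operatorname{conv}\{c_{11},\dots,c_{mm}\}$. Both $\Sigma(C)$ and $\Sigma_g(C)$ are star-shaped with respect to $c_{11}$.*

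**Proof.** A copy with terminal $a\ge1$ at node $u$ and all other terminals at node $u'$ contributes $c_{aa}(e_u-e_{u'})(e_u-e_{u'})^T$. With $n=1$, such copies give the first claim.

Let $N$ be a weighted network with placements $\sigma_k$, and let $t>0$. For every $k$ and every $a\ge 1$, add a copy of weight $tw_k$ with terminal $1$ at $\sigma_k(a)$ and all other terminals at $\sigma_k(0)$. The result $N'$ is grounded if $N$ is, and

$$N'(C)=N(C)+tc_{11}N(I),\qquad N'(I)=(1+t)N(I).$$

Hence each eigenvalue $z$ is moved to $(z+tc_{11})/(1+t)$. ∎

We say that finitely many complex numbers *surround the origin* if $0$ is interior to their convex hull. They then satisfy a linear relation whose coefficients are all positive. The next lemma is a one-variable relative of the local-global principle of Einsiedler, Mouat and Tuncel [15]. We prove it directly.

**Lemma 3.** *Let $P_1,\dots,P_r$ be nonzero complex Laurent polynomials. Suppose that the origin is surrounded by their highest coefficients, by their lowest coefficients, and by their values at each $t>0$. Then there are nonzero Laurent polynomials $w_1,\dots,w_r$ with nonnegative coefficients such that $\sum_kw_kP_k=0$.*

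**Proof.** After multiplication by monomials, we may assume that $P_k$ is a polynomial of degree $d_k$ with $P_k(0)\ne0$. The polynomials

$$Q_k(\tau)=(1-\tau)^{d_k}P_k\big(\tau/(1-\tau)\big)$$

have values surrounding the origin for every $\tau\in[0,1]$. Let $A(\tau)$ be the real $2\times r$ matrix of their real and imaginary parts. It has rank two, and its kernel contains a vector with positive entries. The orthogonal projector $\Pi(\tau)$ onto this kernel is continuous, and $\det(AA^T)\Pi$ is polynomial in $\tau$.

If $u_0$ is a positive kernel vector at $\tau_0$, then $\Pi(\tau)u_0$ is positive near $\tau_0$. A partition of unity therefore gives a continuous positive kernel vector on $[0,1]$. Let $\tilde u$ be a sufficiently close polynomial approximation of it. Then $u=\det(AA^T)\Pi\tilde u$ is polynomial, is positive on $[0,1]$, and satisfies $\sum_ku_kQ_k=0$.

Put

$$w_k(t)=(1+t)^{L-d_k}\,u_k\big(t/(1+t)\big).$$

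Then $\sum_kw_kP_k=0$. By Pólya's theorem [16], a polynomial positive on $[0,1]$ has positive coefficients in the basis $\tau^i(1-\tau)^{d-i}$, $0\le i\le d$, for all large $d$. For large $L$, each $w_k$ is thus a polynomial with positive coefficients. ∎

The following lemma is the main step. The idea is to label every node by its own voltage, so that Kirchhoff's current law becomes a polynomial identity.

**Lemma 4.** *Let $C$ be nondiagonal, and let $0\in\operatorname{Int}W_p(C)$ for all $p\in[1,\infty]$. Then there are a weighted grounded network $N$ and a vector $v$ such that $N(C)v=0$, while $CEv\ne0$ for the matrix $E$ of every copy.*

**Proof.** Let $X\subset\mathbb C^m$ be the dense open set of vectors whose entries are nonzero and have distinct moduli. For $x\in X$ and $p\in\mathbb R$, put

$$\eta_a(x)=\frac{(Cx)_a}{x_a},\qquad F(p,x)=\frac{\sum_a\eta_a(x)|x_a|^p}{\sum_a|x_a|^p}.$$

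Let $F(+\infty,x)$ and $F(-\infty,x)$ be the values of $\eta_a(x)$ at the entries of largest and smallest modulus, respectively. Then $F$ is continuous on $[-\infty,\infty]\times X$.

*Step 1.* We claim that for every $p\in[-\infty,\infty]$ and every $\gamma$, some $x\in X$ satisfies $\operatorname{Re}e^{j\gamma}F(p,x)>0$. The hypotheses are invariant under rotation of $C$, so let $\gamma=0$. There are four cases.

- Let $1<p<\infty$. Then $F(p,x)=f_p(x)^HCx/\|x\|_p^p$. The claim follows from $\mu_p(C)>0$ and the density of $X$.
- Let $p=\infty$. Some $a$ satisfies $\operatorname{Re}c_{aa}+\sum_{b\ne a}|c_{ab}|>0$. Take $x_a=1$. For $b\ne a$, take $|x_b|$ slightly less than $1$, with $c_{ab}x_b\ge0$.
- Let $p=1$. Some $b$ satisfies $\operatorname{Re}c_{bb}+\sum_{a\ne b}|c_{ab}|>0$. Take $x_b=1$, and let the other entries tend to $0$ with $\bar x_ac_{ab}\ge0$. Then $F(1,x)\to c_{bb}+\sum_{a\ne b}|c_{ab}|$.
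- Let $-\infty\le p<1$. Choose a row $a$ with a nonzero off-diagonal entry. Fix nonzero $x_b$, $b\ne a$, of distinct moduli so that $\xi=\sum_{b\ne a}c_{ab}x_b\ne0$. Put $x_a=\epsilon\xi$ and let $\epsilon\downarrow0$. Then $\eta_a=c_{aa}+1/\epsilon$, which settles $p=-\infty$. For finite $p<1$, we have $\operatorname{Re}\eta_a|x_a|^p\to+\infty$, while the other terms in the numerator of $F$ stay bounded.

*Step 2.* By compactness, there are $x^1,\dots,x^r\in X$ such that

$$\min_{p\in[-\infty,\infty]}\ \min_\gamma\ \max_k\ \operatorname{Re}e^{j\gamma}F(p,x^k)>0.\tag{3}$$

This inequality persists under small changes of the $x^k$. We may therefore assume that, for some large integer $R$, all their entries belong to the multiplicative group

$$\Gamma=\{\zeta\rho^{\,l}:\zeta^R=1,\ l\in\mathbb Z\},\qquad\rho=e^{1/R}.$$

We discard any $x^k$ with $Cx^k=0$, which does not affect (3). Write $|x^k_a|=\rho^{\,l_{ka}}$, and define the nonzero Laurent polynomials

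$$P_k(t)=\sum_a\eta_a(x^k)\,t^{\,l_{ka}}.$$

The value $P_k(\rho^p)$ is a positive multiple of $F(p,x^k)$. Also, $F(+\infty,x^k)$ and $F(-\infty,x^k)$ are the highest and lowest coefficients of $P_k$ whenever they are nonzero. By (3), Lemma 3 applies. It gives nonzero $w_k(t)=\sum_iw_{k,i}t^i$ with $w_{k,i}\ge0$ and $\sum_kw_kP_k=0$.

*Step 3.* For every $(k,i)$ with $w_{k,i}>0$ and every $\zeta$ with $\zeta^R=1$, take a grounded copy of weight $w_{k,i}$. Attach its terminal $a$ to a node labelled $\zeta\rho^ix^k_a\in\Gamma$. Nodes with equal labels are identified. Let the voltage of each node be its label, and let $v$ be the vector of these voltages.

The copy $(k,i,\zeta)$ sees the voltages $\zeta\rho^ix^k$, which are not in $\ker C$. If its terminal $a$ is at node $g$, the current entering that terminal is $w_{k,i}\,\eta_a(x^k)\,g$.

Fix a node $g$, with $|g|=\rho^{\,l}$. For each $(k,a)$, exactly one pair $(i,\zeta)$ solves $\zeta\rho^ix^k_a=g$, and it has $i=l-l_{ka}$. Hence

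$$(N(C)v)_g=g\sum_{k,a}w_{k,\,l-l_{ka}}\,\eta_a(x^k).$$

The sum is the coefficient of $t^l$ in $\sum_kw_kP_k$, so it vanishes. ∎

We can now prove the theorem.

**Proof of Theorem 1.** *Upper inclusions.* Let $N(C-zI)v=0$ with $v\ne0$. The vectors $x_k=E_kv$ are not all zero. Multiplication by $v^H$ gives

$$\sum_kw_kx_k^HCx_k=z\sum_kw_k\|x_k\|_2^2,$$

so $z\in W(C)$. If $N$ is grounded, each row of $E_k$ is a unit vector or zero, and hence $E_kf_p(v)=f_p(x_k)$. Multiplication by $f_p(v)^H$ then gives $z\in W_p(C)$ for $1<p<\infty$. By Lemma 1(iii), $z\in W_*(C)$.

*Degenerate cases.* If $C$ is diagonal, Lemma 2 gives $W(C)\subset\Sigma_g(C)$. Next let $C=\lambda S+\nu I$ with $S$ Hermitian. Then $W(C)$ is a segment whose ends are eigenvalues of $C$. They belong to $\Sigma_g(C)$, as a single copy with $E=I$ shows. Lemma 2 again gives $W(C)\subset\Sigma_g(C)$. In both cases, all four sets $\Sigma_g,\Sigma,W_*,W$ coincide.

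In all other cases, $\Sigma_g(C)$ is not contained in a line. Indeed, suppose that it is. After replacing $C$ by $\lambda C+\nu I$ with $\lambda\neq0$, we may assume that $\Sigma_g(C)\subset\mathbb R$. The diagonal of $C$ is then real. For distinct $a,b\ge1$, form a ring of four grounded copies by joining terminal $b$ of each copy to terminal $a$ of the next and grounding all other terminals. Its eigenvalues are

$$\tfrac12(c_{aa}+c_{bb}+c_{ab}\zeta+c_{ba}\bar\zeta),\qquad\zeta^4=1.$$

They are all real only if $c_{ba}=\bar c_{ab}$, so $C$ is Hermitian.

We may thus assume that $C$ is nondiagonal and that $W_*(C)$ and $W(C)$ have interior points.

*Lower inclusion for $\Sigma_g$.* If $z\in\operatorname{Int}W_*(C)$, then Lemma 4 applied to $C-zI$ shows that $z\in\Sigma_g(C)$.

*Lower inclusion for $\Sigma$.* After a shift, it suffices to show that $0\in\operatorname{Int}W(C)$ implies $0\in\Sigma(C)$. Put

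$$B=\begin{bmatrix}-\mathbf 1&I\end{bmatrix},\qquad\tilde C=B^TCB.$$

The matrix $\tilde C$ describes the same device with its reference terminal treated as an ordinary one. It is nondiagonal and has zero row and column sums. We claim that $\mu_p(e^{j\gamma}\tilde C)>0$ for all $p$ and $\gamma$. Again it suffices to take $\gamma=0$.

Choose $u$ with $\operatorname{Re}u^HCu>0$. For $1<p<\infty$ and $x=(1,\mathbf 1+\epsilon u)$, expansion of $f_p$ gives

$$f_p(x)^H\tilde Cx=\epsilon^2\Big(\frac p2\,u^HCu+\frac{p-2}2\,u^TCu\Big)+O(\epsilon^3).$$

Replacing $u$ by $ju$ keeps the first term and reverses the second. One of the two choices therefore shows that $\mu_p(\tilde C)>0$.

Suppose that $\mu_\infty(\tilde C)\le0$. The zero row sums give $\sum_{b\ne a}(|\tilde c_{ab}|-\operatorname{Re}\tilde c_{ab})\le0$ for each $a$, so all off-diagonal entries are real and nonnegative. The zero column sums then give $\mu_1(\tilde C)=0$. Lemma 1(ii) yields $\mu_2(\tilde C)\le0$, a contradiction. Exchanging rows and columns excludes $\mu_1(\tilde C)\le0$. The claim follows.

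Apply Lemma 4 to $\tilde C$, and let $\tilde E_k$ be the resulting matrices. Each $E_k=B\tilde E_k$ is the matrix of a placement of the original device. We have $\sum_kw_kE_k^TCE_kv=0$, and $E_kv\ne0$ for all $k$.

Keep one connected component of this circuit that contains a copy. If the ground is not in it, declare one of its nodes to be the ground and subtract the voltage of that node from all node voltages. Neither the terminal voltage differences nor the current balances change. We obtain a weighted network with singular $N(C)$.

*Density.* A compact convex set is the closure of its relative interior. The eigenvalues are continuous in the weights, so rational weights already give dense subsets. The last assertion follows from Lemma 1(iv). ∎

**Example 1.** The symmetric matrix $C=\begin{bmatrix}1&j\\ j&-1\end{bmatrix}$ is nilpotent, and $W(C)$ is the closed unit disc. Form a grounded chain of copies $k=0,\dots,n$ with weights $r^{-2k}$, where $r>0$. Copy $k$ has terminals $1,2$ at nodes $k,k+1$, and node $n+1$ is identified with the ground. Then $N(I)^{-1}N(C)$ is tridiagonal Toeplitz, with eigenvalues

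$$\frac{1-r^2+2jr\cos\frac{l\pi}{n+1}}{1+r^2},\qquad l=1,\dots,n.$$

As $r$ and $n$ vary, these are dense in the disc.

Several types of devices $C_1,\dots,C_q$ can be treated as the single device $\operatorname{diag}\{C_1,\dots,C_q\}$, since an unwanted block is removed by shorting its terminals to the reference. This leads to a description of all tests that are independent of the topology.

**Corollary 1.** *Let $\mathcal F$ be any set of square matrices, possibly of different sizes. Suppose that every weighted grounded network built from members of $\mathcal F$ has a nonsingular nodal matrix. Then there are $p\in[1,\infty]$ and a closed half plane bounded by a line through $0$ that contains $W_p(C)$ for all $C\in\mathcal F$. One can take $p=2$ if all members are symmetric, or if the hypothesis holds for all weighted networks.*

**Proof.** The set of pairs $(1/p,\gamma)\in[0,1]\times[0,2\pi]$ with $\mu_p(e^{j\gamma}C)\le0$ is closed, by the last expression in (1). Apply Lemma 4, or Lemma 2 in the diagonal case, to a finite direct sum of members of $\mathcal F$. It shows that any finitely many of these closed sets intersect. By compactness, they all intersect. In the two special cases, Theorem 1 and Lemma 1(iv) allow the same argument with $p=2$ fixed. ∎

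## 3 Necessity of Small Phase Condition for Networks

Now let the device have the admittance $Y(s)=[y_{ab}(s)]$. The transfer matrix from injected currents to node voltages is $N(Y(s))^{-1}$. A point at which $Y$ is analytic and $N(Y(s))$ is singular is a *natural frequency* of $N$.

We treat the two classes of networks together by putting

$$\Lambda=W\ \text{ for the class of all networks},\qquad\Lambda=W_*\ \text{ for the class of grounded networks}.$$

For symmetric $Y$, Lemma 1(iv) shows that the two choices agree. Since $W_*\subset W$, a sectorial matrix satisfies $0\notin\Lambda$ for both.

Theorem 1 uses real weights and leaves the boundary of $\Lambda$ undecided. Analyticity removes both restrictions.

**Theorem 2.** *Fix one of the two classes. Let $Y$ be analytic on a connected open set $U\subset\mathbb C\cup\{\infty\}$, and suppose that $0\notin\Lambda(Y(s_*))$ for some $s_*\in U$. Then no network of the class has a natural frequency in $U$ if and only if*

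$$0\notin\Lambda(Y(s))\quad\text{for all }s\in U.$$

**Proof.** Sufficiency is contained in Theorem 1. We prove necessity in three steps.

*Step 1.* For a weighted network of the class, $\det N(Y(s))$ is a locally uniform limit of determinants with rational weights. These have no zeros in $U$. The limit is nonzero at $s_*$ by Theorem 1, so it has no zeros by Hurwitz's theorem. Thus $0$ is not an eigenvalue of any weighted network of the class at any $Y(s)$.

By Lemma 2, $y_{11}$ has no zeros in $U$. Dividing $Y$ by $y_{11}$, we may assume that $y_{11}=1$. The star-shapedness in Lemma 2 then shows that no eigenvalue lies in $(-\infty,0]$.

*Step 2.* Given a network $N$ of the class, put $M(s)=N(I)^{-1}N(Y(s))$. By Step 1, its principal square root is defined and analytic on $U$. Let

$$u_N(s)=\min\{\operatorname{Re}\sqrt z:\ z\text{ is an eigenvalue of }M(s)\}>0.$$

The spectral radius of $\exp(-M(s)^{1/2})$ is $e^{-u_N(s)}$. By Vesentini's theorem [17], the logarithm of the spectral radius of an analytic matrix function is subharmonic. Hence $u_N$ is superharmonic.

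*Step 3.* The set $U_0=\{s\in U:0\notin\Lambda(Y(s))\}$ is nonempty, and it is open by Lemma 1(i). Let $s_0\in U$ lie in its closure. Take a closed disc $D\subset U$ centered at $s_0$, using the coordinate $1/s$ if $s_0=\infty$.

There are a smaller closed disc $D'\subset D$ and an exponent $p$ such that $0\notin W_p(Y(s))$ on $D'$. For the class of all networks, we take $p=2$. The sets $W_p(Y(s))$, $s\in D'$, are convex and contain $1$, so they miss $(-\infty,0]$. Their union is compact, so $\operatorname{Re}\sqrt z\ge c$ on it for some $c>0$.

By Theorem 1, $u_N\ge c$ on $D'$ for every $N$. The mean value inequality and the positivity of $u_N$ give

$$u_N(s_0)\ge c\,\frac{\operatorname{area}D'}{\operatorname{area}D}.$$

This bound is independent of $N$. Hence the eigenvalues of all networks of the class at $Y(s_0)$ stay away from $0$. They are dense in $\Lambda(Y(s_0))$ by Theorem 1, so $s_0\in U_0$. Thus $U_0$ is both open and closed in $U$, and $U_0=U$. ∎

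**Remark 1.** Rationality is not needed. With $U$ the open right half plane, Theorem 2 covers delays, improper admittances and poles on the imaginary axis. The assumption at $s_*$ cannot be dropped. For the constant device $Y=\operatorname{diag}\{1,t\}$, each $\det N(Y)$ is a nonzero integer polynomial in $t$. If $t$ is negative and transcendental, every network is nonsingular although $0\in W_*(Y)$.

We turn to conditions on the frequency response. Let $Y\in\mathcal{RH}_\infty^{m\times m}$. We call a class of networks *uniformly stable* if the natural frequencies of all its members in $\mathbb C\cup\{\infty\}$ lie in one compact subset of the open left half plane. Every $N(Y)^{-1}$ is then stable. No uniform gain bound is required.

**Theorem 3.** *Fix one of the two classes, and let $Y\in\mathcal{RH}_\infty^{m\times m}$ satisfy $0\notin\Lambda(Y(0))$. The class is uniformly stable if and only if $1/y_{11}\in\mathcal{RH}_\infty$ and*

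$$0\notin\Lambda(Y(j\omega))\quad\text{for all }\omega\in[0,\infty].\tag{4}$$

**Proof.** Necessity: Choose a closed disc in the open left half plane that contains all natural frequencies and all poles of $Y$. Apply Theorem 2 to its complement. This gives (4), and it shows that $y_{11}\in\Lambda(Y)$ has no zeros in that complement.

Sufficiency: By conjugation, (4) also holds for negative $\omega$. For $\tau\in[0,1]$, put

$$Y_\tau=(1-\tau)y_{11}I+\tau Y.$$

The set $\Lambda(Y(j\omega))$ is convex and contains $y_{11}(j\omega)$, so it contains $\Lambda(Y_\tau(j\omega))$. By Theorem 1, $\det N(Y_\tau)$ has no zeros on the extended imaginary axis. Its number of right half plane zeros is therefore independent of $\tau$. At $\tau=0$ it equals $y_{11}^n\det N(I)$, which has none.

Finally, Lemma 1(i) shows that $0\notin\Lambda(Y(s))$ on a neighborhood of the extended imaginary axis. This neighborhood is independent of $N$ and contains no natural frequencies. ∎

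We now specialize to the setting of the small phase theorem. Let $G,H\in\mathcal{RH}_\infty^{m\times m}$ be frequency-wise sectorial, meaning sectorial at every $\omega\in[0,\infty]$. As in [1], let $G(0)$ and $H(0)$ be accretive. These matrices are real and sectorial, so their phases lie in $(-\pi/2,\pi/2)$. The phases at other frequencies are fixed by continuity.

Regard $G$ as an impedance and $H$ as an admittance. The networks of copies of $G$ and $H$ are then those of

$$Y=\operatorname{diag}\{G^{-1},H\}.$$

One grounded network joins a copy of $G$ to a copy of $H$ terminal by terminal. Its transfer matrix is $(G^{-1}+H)^{-1}=(I+GH)^{-1}G$, so it is the usual feedback loop.

**Theorem 4.** *Let $G$ and $H$ be as above, with $G^{-1}\in\mathcal{RH}_\infty^{m\times m}$. The networks of copies of $G$ and $H$ are uniformly stable if and only if*

$$\overline\phi(G(j\omega))+\overline\phi(H(j\omega))<\pi,\qquad\underline\phi(G(j\omega))+\underline\phi(H(j\omega))>-\pi\tag{5}$$

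*for all $\omega\in[0,\infty]$. If one of these inequalities is strictly reversed at some frequency, then some network has a natural frequency in the open right half plane. When $G$ and $H$ are symmetric, both assertions also hold for grounded networks.*

**Proof.** The homotopy $(1-\tau)y_{11}I+\tau G^{-1}$ is sectorial on the extended imaginary axis. Since $\det G^{-1}$ has no right half plane zeros, neither has $y_{11}^m$. Thus $1/y_{11}\in\mathcal{RH}_\infty$.

For $x=Gu$, we have $x^HG^{-1}x=\overline{u^HGu}$. Hence the extreme phases of $G^{-1}$ are $-\underline\phi(G)$ and $-\overline\phi(G)$. Define the continuous function

$$\delta=\max\{\overline\phi(H),-\underline\phi(G)\}-\min\{\underline\phi(H),-\overline\phi(G)\}.$$

Since $G$ and $H$ are sectorial, (5) is equivalent to $\delta(j\omega)<\pi$. Recall that $W(Y)=\operatorname{conv}(W(G^{-1})\cup W(H))$. Therefore $\delta<\pi$ implies $0\notin W(Y)$, and $\delta=\pi$ implies $0\in W(Y)$. As $\delta(0)<\pi$, condition (5) holds at all frequencies exactly when $0\notin W(Y(j\omega))$ at all frequencies. Theorem 3 gives the first assertion.

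Suppose that $\delta(j\omega_0)>\pi$. By continuity, we may take $\omega_0$ finite. For small $\epsilon>0$, the phases extend continuously to the rectangle $[0,\epsilon]+j[0,\omega_0]$, and

$$\delta(\epsilon)<\pi<\delta(\epsilon+j\omega_0).$$

So $\delta=\pi$, and hence $0\in W(Y)$, at a point of the open right half plane. Theorem 2 with $s_*=\epsilon$ gives the second assertion.

If $G$ and $H$ are symmetric, then $W_*(Y(s))=W(Y(s))$ for all $s$, and the same arguments apply to grounded networks. ∎

## 4 Discussions on Grounded Networks of Asymmetric Systems

For grounded networks, Theorems 2 and 3 require $p$-sectoriality for some $p$ at each frequency. We show that, without symmetry, this requirement cannot be simplified.

**Lemma 5.** *Let $\alpha,\beta>0$, $1<p<\infty$ and $\theta=1/p$. Put*

$$C=\begin{bmatrix}\alpha I&0\\A&\beta I\end{bmatrix},\qquad\kappa_p=\|A\|_p\Big(\frac\theta\alpha\Big)^{\theta}\Big(\frac{1-\theta}\beta\Big)^{1-\theta}.$$

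*If $\kappa_p\le1$, then $W_p(C)$ lies in the closed right half plane. The matrix $C$ is $p$-sectorial if and only if $\kappa_p<1$, and its extreme $p$-phases are then $\pm\arcsin\kappa_p$. The factor multiplying $\|A\|_p$ is strictly log-convex in $\theta$, with minimum $1/(\alpha+\beta)$ at $p=1+\beta/\alpha$.*

**Proof.** For $x=(x_1,x_2)$,

$$f_p(x)^HCx=\alpha\|x_1\|_p^p+\beta\|x_2\|_p^p+f_p(x_2)^HAx_1.$$

When the two norms are fixed, the largest modulus of the last term is $\|A\|_p\|x_1\|_p\|x_2\|_p^{p-1}$. It is attained with every argument. Subject to $\alpha\|x_1\|_p^p+\beta\|x_2\|_p^p=1$, this modulus is largest when $\alpha\|x_1\|_p^p=\theta$, and it then equals $\kappa_p$. With this normalization, the values of $f_p(x)^HCx$ lie in the disc $|z-1|\le\kappa_p$ and include its boundary. This proves the statements on $W_p(C)$. The last statement follows by differentiation. ∎

Take $\alpha=1$, $\beta=p_0-1$ and a scalar $A$ slightly less than $p_0$. Then $C$ is $p_0$-sectorial, and it is $p$-sectorial only for $p$ close to $p_0$. Thus no open interval of exponents can be removed from (2).

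**Example 2.** Let

$$G^{-1}=\begin{bmatrix}1&0\\5&9\end{bmatrix},\qquad H(s)=\Big(\frac{1+49s}{1+s}\Big)^2I.$$

For $\omega\ge0$, the phase of $H$ ranges from $0$ to $2\arcsin(24/25)\approx147.5^\circ$. The extreme $p$-phases of $G^{-1}$ are as follows.

| $p$ | $1$ | $2$ | $10$ | $\infty$ |
|---|---|---|---|---|
| extreme $p$-phases | not $1$-sectorial | $\pm\arcsin\frac56\approx\pm56.4^\circ$ | $\pm30^\circ$ | $\pm\arcsin\frac59\approx\pm33.7^\circ$ |

The small phase condition is violated by almost $24^\circ$, and the tests with $p=1$ and $p=\infty$ also fail. However, $147.5^\circ+30^\circ<180^\circ$, so $Y(j\omega)$ is $10$-sectorial at every frequency. By Theorem 3, the grounded networks are uniformly stable. By Theorem 4, some network that is not grounded is unstable. Hence symmetry cannot be dropped from the last assertion of Theorem 4.

**Example 3.** The exponent may have to vary with frequency. Let

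$$Y(s)=\begin{bmatrix}1&0\\0.9\,(1+b(s))&b(s)\end{bmatrix},\qquad b(s)=\frac{1+81s}{9+9s}.$$

Rotate $Y(j\omega)$ so that $1+b(j\omega)$ becomes positive. Since $|\angle b(j\omega)|<\pi/2$, the rotated diagonal entries have real parts $\alpha,\beta>0$, and $\alpha+\beta=|1+b(j\omega)|$. Imaginary parts on the diagonal do not affect $\operatorname{Re}W_p$. Lemma 5 gives $\kappa_p=0.9$ at $p=1+\beta/\alpha$, so the grounded networks are uniformly stable.

At both $\omega=0$ and $\omega=\infty$, we have $\kappa_2=3/2$. The best exponents there are $10/9$ and $10$. By log-convexity, only exponents $p<2$ work at $\omega=0$, and only exponents $p>2$ work at $\omega=\infty$.

The next proposition identifies when an exponent other than $2$ improves a supporting line of the numerical range.

**Proposition 1.** *Let $A=e^{j\gamma}C$. Suppose that the largest eigenvalue of $A+A^H$ is simple, with unit eigenvector $x$. Then $\mu_p(A)\ge\mu_2(A)$ for all $p$ if and only if*

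$$\sum_{a:\,x_a\ne0}\operatorname{Re}\big(\bar x_a\,((A-A^H)x)_a\big)\log|x_a|=0.\tag{6}$$

*In particular, $W_*(C)\ne W(C)$ if (6) fails.*

**Proof.** For $p$ near $2$, $\mu_p(A)$ is the maximum of $\operatorname{Re}f_p(y)^HAy/\|y\|_p^p$ over $\|y\|_2=1$. This function and its $p$-derivative are jointly continuous. At $p=2$, the maximizer is $x$ up to a unimodular factor. By Danskin's theorem on differentiating a maximum [20], $\mu_p(A)$ is differentiable at $p=2$, with derivative

$$\sum_{a:\,x_a\ne0}\Big(\operatorname{Re}\big(\bar x_a(Ax)_a\big)-\mu_2(A)|x_a|^2\Big)\log|x_a|.$$

Since $(A+A^H)x=2\mu_2(A)x$, this is half the sum in (6). The conclusion follows from Lemma 1(ii). ∎

**Remark 2.** Necessity was obtained in [1] for symmetric systems and, under an extra assumption, for inner systems. The frequency responses of both make every term of (6) vanish. If $C$ is symmetric, then $x$ can be chosen real, as in the real sectorial decomposition of [1], and $A-A^H$ is purely imaginary. If $C$ is unitary, or more generally normal, then $x$ is an eigenvector of $A-A^H$ with an imaginary eigenvalue.

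Finally, the loss of symmetry has a computational cost. Consider

$$Y(s)=\frac{sI+C}{s+1},\qquad C\in\mathbb Q^{m\times m}.\tag{7}$$

A point $s\ne-1$ is a natural frequency of $N$ exactly when $-s$ is an eigenvalue of $N$ at $C$. By Theorem 1, no network has a natural frequency in the open right half plane if and only if $C+C^T\ge0$. For symmetric $C$, the same test decides the question for grounded networks.

**Proposition 2.** *Given $C\in\mathbb Q^{m\times m}$, it is NP-hard, under Turing reductions, to decide whether some grounded network of the device (7) has a natural frequency in the open right half plane.*

**Proof.** Given a square rational matrix $A$, put

$$C=\begin{bmatrix}I&0\\4\operatorname{diag}\{A,1\}&3I\end{bmatrix}.$$

In Lemma 5, we have $\kappa_p=k(p)\max\{\|A\|_p,1\}$. Here $k(p)\ge k(4)=1$, and $k(p)\to1$ only if $p\to4$. By Theorem 1, there is no such natural frequency exactly when $W_*(C)$ lies in the closed right half plane. We show that this is equivalent to $\|A\|_4\le1$.

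If $\|A\|_4\le1$, then $\kappa_4=1$, and $W_4(C)$ lies in the closed right half plane.

Conversely, suppose that $W_*(C)$ lies there. For every $\epsilon>0$, the matrix $C+\epsilon I$ is then $p$-sectorial for some $p\in(1,\infty)$. Adding $\epsilon I$ divides $\kappa_p$ by at most $1+\epsilon$, so $\kappa_p<1+\epsilon$. As $\epsilon\downarrow0$, these exponents tend to $4$. Continuity of $\|A\|_p$ in $p$ gives $\|A\|_4\le1$.

Scaling $A$ and bisecting, a decision procedure would approximate $\|A\|_4$ to any relative precision with polynomially many calls. For real $A$, this norm is the same over $\mathbb R$ and $\mathbb C$, as one sees by averaging $\|A\operatorname{Re}(e^{jt}x)\|_4^4$ over $t$. Its approximation to arbitrary relative precision is NP-hard, by the theorem of Hendrickx and Olshevsky [19]. ∎

## 5 Conclusion

In this paper, we have shown that wiring alone makes the small phase condition necessary. For a stable device that is sectorial at one point of the open right half plane, loss of sectoriality anywhere in that half plane produces an unstable circuit of identical copies. With a common ground, this remains true for symmetric devices. For general grounded devices, the exact condition is $\ell_p$ sectoriality with a frequency dependent exponent. Both results come from describing numerical ranges as closures of network spectra.

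Our proof gives no explicit bound on the size of the unstable network. Finding such a bound, and treating devices whose terminals must be wired in prescribed bundles, are left for future work.
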